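# A Short Proof of Constant Regret for the Primal-Dual Policy in Multi-way Dynamic Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the primal-dual policy of Wei, Xu and Yu for multi-way dynamic matching with unknown arrival rates. Their main theorem bounds its regret, uniformly in time, under a general position gap $\epsilon$. We give a short, self-contained proof with explicit constants. On every sample path, we bound the inventory by the number of times two running averages deviate from their means by order $\epsilon$. A single fourth-moment computation then controls both the inventory and the cost of learning the dual prices. The proof needs no drift theorem, stochastic comparison, stationary distribution or exponential concentration inequality. A brief refinement shows that expected queue lengths are of order $1/\epsilon$ even when the rates are unknown.

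## 1. Introduction

We consider a market in which agents of finitely many types arrive one at a time and wait until a planner groups them into matches. Wei et al. (2023) proposed a policy that prices each type by an empirical dual solution, corrected by a multiple of the current inventory. Their Theorem 1 states that this policy has constant regret at all times without knowing the arrival rates. (All numbering and comparisons below refer to their working paper.)

Their proof uses four propositions and seven lemmas. Its hardest step bounds the expected inventory at a fixed time. They establish a negative drift and compensate for the periods in which the dual estimate is wrong. They then dominate the compensated process by a reflected random walk in the increasing convex order, using a lemma of Gupta (2024), and couple that walk to its stationary version. A separate argument, based on McDiarmid's inequality, bounds the number of wrong estimates.

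We replace these probabilistic arguments with one count. Looking backward from time $t$, the inventory is controlled by the height of a walk built from the arrival noise. A walk with bounded steps can be high only if it spends many steps above zero, and each such step is a deviation of a martingale average. Each wrong dual estimate is also a deviation of a martingale average. In both cases the expected number of deviations is $O(1/\epsilon^2)$, by Markov's inequality for the fourth moment.

The deterministic part is also shorter. We measure regret with the true dual prices, so one comparison of dual values controls both rewards and inventory. The primal fluid solution and the locally polyhedral condition are never introduced.

### 1.1. Related Literature

**Dynamic Multi-Way Matching.** Kerimov et al. (2024) and Gupta (2024) obtain constant regret at all times with known rates. The policy and theorem studied here are due to Wei et al. (2023), who build on Nazari and Stolyar (2018). We keep three of their ideas:

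- the weighted telescoping sum in Section 4.1, a form of the drift-plus-penalty method (Neely, 2010);
- the charging of unrealized matches to exhausted agent types in Section 4.2;
- the perturbation of the arrival rates along the inventory, which is related to Huang and Neely (2009).

Expressing regret through dual prices is standard; see, for example, He et al. (2026).

**Processes with Negative Drift.** Hajek (1982) bounds such processes through exponential moments, and He et al. (2026) apply his method to matching with abandonment. Pemantle and Rosenthal (1999) decompose at the last visit below a threshold and apply Burkholder's inequality. We borrow their decomposition and finish by counting. Kerimov et al. (2026) bound queues pathwise by reflected walks, for priority policies on trees with known rates.

**Deviations of Averages.** The fourth-moment computation is the one in Cantelli's proof of the strong law of large numbers. The study of the expected number of deviations goes back to Hsu and Robbins (1947). Our contribution is to reduce the regret theorem to this elementary estimate.

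## 2. Model Setup

There are $n$ agent types and $d$ match types. Match $m$ uses one agent of each type in a nonempty set $\mathcal A(m)\subseteq[n]$ and earns $r_m$. Let
$$M_{im}=\mathbf 1\{i\in\mathcal A(m)\},\qquad B=1+\max_m|\mathcal A(m)|,\qquad r_{\max}=\max_m r_m .$$
The system starts empty. The arrivals $A(1),A(2),\dots$ are independent, and each equals the basis vector $e_i$ with probability $\lambda_i$. A match can be realized only when all its agents are waiting, and they then leave. We write $\|\cdot\|$ for the Euclidean norm.

We need only the following consequence of Assumption 1 in Wei et al. (2023).

**Assumption 1.** *All rewards are nonnegative, and each type $i$ has a self-match, that is, a match $m$ with $\mathcal A(m)=\{i\}$.*

### 2.1. Performance Measure

Let $\mathsf R^{\pi,t}$ be the reward that policy $\pi$ realizes by time $t$. Let $\mathsf R^{*,t}$ be the largest reward obtainable from the first $t$ arrivals. The regret at all times over a horizon $T$ is $\sup_{0\le t\le T}\mathbb E[\mathsf R^{*,t}-\mathsf R^{\pi,t}]$.

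## 3. Main Results

### 3.1. Dual Problem and General Position Gap

Let $\mathcal X=\{x\in\mathbb R^d_{\ge0}:\sum_m x_m\le1\}$. For $U,\mu\in\mathbb R^n$, define
$$\rho(U)=\max_{x\in\mathcal X}\langle r-M^\top U,x\rangle\ge0,\qquad L_\mu(U)=\rho(U)+\langle U,\mu\rangle .$$

**Definition 1** (Wei et al., 2023). The vector $\lambda$ has a *general position gap* (GPG) of $\epsilon>0$ if some $U^*$ is the unique minimizer of $L_\mu$ for every $\mu\in\mathbb R^n$ with $\|\mu-\lambda\|\le\epsilon$.

For a probability vector $\mu$, consider the linear program
$$\min_U\ \langle U,\mu\rangle\quad\text{s.t.}\quad M^\top U\ge r. \tag{1}$$
A vector $U$ is feasible exactly when $\rho(U)=0$. Feasible vectors are nonnegative by Assumption 1, so an optimum exists. We record three facts under the GPG condition.

**(F1)** *Every solution of (1) minimizes $L_\mu$.* Indeed, for any $U$, the vector $U+\rho(U)\mathbf 1$ is feasible and has objective value $L_\mu(U)$. In particular, $U^*$ is the unique solution of (1) whenever $\|\mu-\lambda\|\le\epsilon$.

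**(F2)** *$\epsilon\le\lambda_i$ for all $i$, and hence $\epsilon\le1/n$.* Take $\mu=\lambda-\epsilon e_i$. Since $U^*$ and $U^*+e_i$ are feasible, $0\le L_\mu(U^*+e_i)-L_\mu(U^*)=\lambda_i-\epsilon$.

**(F3)** *A solution of (1) has $U_i\le r_{\max}$ whenever $\mu_i>0$.* Otherwise, lowering $U_i$ to $r_{\max}$ keeps feasibility and improves the objective. In particular, $U^*\in[0,r_{\max}]^n$.

### 3.2. The Primal-Dual Policy

The policy $\pi$ is Algorithm 1 of Wei et al. (2023). It takes weights $V_s>0$, starts from $\delta(0)=0$ and $x(0)=0$, and acts as follows in period $s$.

1. **Update.** Set $\delta(s)=\delta(s-1)+Mx(s-1)-A(s)$. The vector $-\delta(s)$ is the *inventory*.
2. **Price.** Let $\widehat U(s)$ be any solution of (1) for $\mu=\widehat\lambda(s):=\frac1s\sum_{k\le s}A(k)$. Set $U(s)=\widehat U(s)+\delta(s)/V_s$.
3. **Schedule.** Choose $x(s)\in\{0,e_1,\dots,e_d\}$ attaining the maximum in $\rho(U(s))$.
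4. **Realize.** Carry out pending scheduled matches until each remaining one lacks an agent. Let $y(s)$ count the matches realized in this period.

One pass through the match types accomplishes step 4, because queues only shrink during the pass.

**Theorem 1.** *Suppose that $\lambda$ has a GPG of $\epsilon$ and that $0<V_1\le\dots\le V_T$. Let $H=\sum_{s=1}^T1/V_s$. Then*
$$\sup_{0\le t\le T}\mathbb E\left[\mathsf R^{*,t}-\mathsf R^{\pi,t}\right]\le BH+\frac{52\sqrt n\,B\,r_{\max}}{\epsilon^2}.$$

Under the summability hypothesis $H=O(1)$, this is the bound $O(B+\sqrt nBr_{\max}/\epsilon^2)$ in Theorem 1 of Wei et al. (2023). It holds for every choice of $\widehat U(s)$, including arbitrarily large prices for types that have not yet arrived.

## 4. Analysis of the Primal-Dual Policy

Fix $1\le t\le T$. For notational convenience, set $V_{T+1}=V_T$ and define $\delta(T+1)$ by step 1. Call period $s$ *good* if $\|\widehat\lambda(s)-\lambda\|\le\epsilon$, and *bad* otherwise. Let $N$ be the number of bad periods $s\le t$. By (F1), $\widehat U(s)=U^*$ in every good period.

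Let $u_s=\delta(s)/\|\delta(s)\|$, with $u_s=0$ if $\delta(s)=0$. Define the *loss*, *drift* and *noise* of period $s$ by
$$\ell_s=\langle M^\top U^*-r,x(s)\rangle,\qquad D_s=\langle\delta(s),Mx(s)-\lambda\rangle,\qquad \xi_s=\langle u_s,\lambda-A(s+1)\rangle .$$
Feasibility of $U^*$ and (F3) give $0\le\ell_s\le(B-1)r_{\max}$. The noise $\xi_s$ has mean zero given the history through period $s$.

Nonnegative vectors satisfy $\|a-b\|^2\le\|a\|^2+\|b\|^2$. Hence $\|\lambda-A(s)\|\le\sqrt2$ and $|\xi_s|\le\sqrt2$, and both $Mx(s)-\lambda$ and $Mx(s)-A(s+1)$ have norm at most $\sqrt B$. Expanding the square in step 1 gives
$$\|\delta(s+1)\|^2-\|\delta(s)\|^2\le B+2D_s+2\|\delta(s)\|\,\xi_s. \tag{2}$$

We sum (2) in two ways. Dividing by $2V_s$ bounds the losses (Section 4.1), and dividing by $2\|\delta(s)\|$ bounds the inventory (Section 4.3). Section 4.2 shows that these two quantities bound the regret. The optimality of $x(s)$ enters only through the next lemma.

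**Lemma 1.** *In a good period, $D_s\le-\epsilon\|\delta(s)\|-V_s\ell_s$. In every period, $D_s\le V_sr_{\max}$.*

*Proof.* By steps 2 and 3,
$$V_s\,\rho(U(s))=V_s\langle r-M^\top\widehat U(s),x(s)\rangle-\langle\delta(s),Mx(s)\rangle. \tag{3}$$
Suppose that $\widehat U(s)$ minimizes $L_\mu$. Then $0\le L_\mu(U(s))-L_\mu(\widehat U(s))=\rho(U(s))+\langle\delta(s),\mu\rangle/V_s$, so (3) gives
$$\langle\delta(s),Mx(s)-\mu\rangle\le V_s\langle r-M^\top\widehat U(s),x(s)\rangle. \tag{4}$$
In a good period, Definition 1 allows $\mu=\lambda-\epsilon u_s$, and (4) becomes the first claim.

For the second claim, we have for every type $i$
$$\langle\delta(s),Mx(s)\rangle\le-V_s\,\rho(U(s))\le V_sr_{\max}+\delta_i(s).$$
The left inequality follows from (3) and feasibility of $\widehat U(s)$. For the right one, if type $i$ has arrived, its self-match and (F3) give $\rho(U(s))\ge-U_i(s)\ge-r_{\max}-\delta_i(s)/V_s$. If it has not, then $\delta_i(s)\ge0$, and $\rho\ge0$ suffices. Averaging over $i$ with weights $\lambda_i$ proves the claim. Q.E.D.

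### 4.1. Rewards of Scheduled Matches

**Proposition 1.** $\sum_{s=1}^t\mathbb E[\ell_s]\le BH+Br_{\max}\mathbb E[N]$.

*Proof.* By Lemma 1, $\ell_s+D_s/V_s$ is at most $0$ in a good period and at most $Br_{\max}$ in a bad one. Divide (2) by $2V_s$, take expectations, and use $V_{s+1}\ge V_s$:
$$\mathbb E[\ell_s]+\frac{\mathbb E\|\delta(s+1)\|^2}{2V_{s+1}}-\frac{\mathbb E\|\delta(s)\|^2}{2V_s}\le\frac{B}{2V_s}+Br_{\max}\,\mathbb P\{s\text{ is bad}\}.$$
Now sum over $s\le t$. Since $\|\delta(1)\|=1$, the initial term contributes $1/(2V_1)\le BH/2$. Q.E.D.

### 4.2. Realized Matches

**Proposition 2.** *On every sample path,*
$$\mathsf R^{*,t}-\mathsf R^{\pi,t}\le\sum_{s=1}^t\ell_s+r_{\max}\left(1+\sqrt n\,\|\delta(t+1)\|\right).$$

*Proof.* Let $S$, $X$ and $Y$ be the sums of $A(s)$, $x(s)$ and $y(s)$ over $s\le t$. Put $z=MX-S=\delta(t+1)+A(t+1)$. A hindsight solution $y^*\ge0$ satisfies $My^*\le S$, so $\langle r,y^*\rangle\le\langle U^*,My^*\rangle\le\langle U^*,S\rangle$. Therefore
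$$\mathsf R^{*,t}-\mathsf R^{\pi,t}\le\langle U^*,S\rangle-\langle r,Y\rangle=\sum_{s=1}^t\ell_s-\langle U^*,z\rangle+\langle r,X-Y\rangle. \tag{5}$$
By step 4, every pending match contains an exhausted type $i$, meaning that $(MY)_i=S_i$. The number of pending matches containing such a type is $(M(X-Y))_i=z_i$. Hence
$$\|X-Y\|_1\le\sum_i z_i^+. \tag{6}$$
By (F3), $-\langle U^*,z\rangle\le r_{\max}\sum_iz_i^-$. So the last two terms of (5) total at most $r_{\max}\|z\|_1$, and $\|z\|_1\le1+\sqrt n\,\|\delta(t+1)\|$. Q.E.D.

### 4.3. Inventory of Agents

Define a walk that reads the noise backward from time $t$, and count its positive positions:
$$w_j=\sum_{s=t-j+1}^{t}\left(\xi_s-\frac\epsilon2\right)\quad(0\le j\le t),\qquad N'=\#\{j:w_j>0\}.$$

**Proposition 3.** *On every sample path,*
$$\|\delta(t+1)\|\le\frac B\epsilon+\sqrt B\,(1+2N)+\sqrt2\,N'.$$

*Proof.* Let $\sigma$ be the last period $s\le t$ with $\|\delta(s)\|\le B/\epsilon$. It exists because $\|\delta(1)\|=1$, and it satisfies $\|\delta(\sigma+1)\|\le B/\epsilon+\sqrt B$.

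For $\sigma<s\le t$, divide (2) by $2\|\delta(s)\|$. Since $b-a\le(b^2-a^2)/(2a)$ for $a>0$,
$$\|\delta(s+1)\|-\|\delta(s)\|\le\frac\epsilon2+\frac{D_s}{\|\delta(s)\|}+\xi_s\le\xi_s-\frac\epsilon2+2\sqrt B\,\mathbf 1\{s\text{ is bad}\}. \tag{7}$$
The second inequality uses Lemma 1 in good periods. In bad periods it uses $D_s\le\sqrt B\,\|\delta(s)\|$ and $\epsilon\le\sqrt B$. Summing (7) gives
$$\|\delta(t+1)\|\le B/\epsilon+\sqrt B\,(1+2N)+w_{t-\sigma}.$$
Finally, the walk starts at $w_0=0$ and rises by at most $\sqrt2$ per step. Thus $w_j^+\le w_{j-1}^++\sqrt2\,\mathbf 1\{w_j>0\}$, and so $w_j\le\sqrt2\,N'$ for every $j$. Q.E.D.

### 4.4. Proof of the Main Result

It remains to bound $\mathbb E[N]$ and $\mathbb E[N']$. One lemma does both.

**Lemma 2.** *For each $1\le j\le t$, let $G_j$ be a sum of $j$ martingale differences in a Euclidean space, each of norm at most $\sqrt2$. The martingale may depend on $j$. Then for every $a>0$,*
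$$\mathbb E\,\#\{j:\|G_j\|>aj\}\le 7/a^2 .$$

*Proof.* Fix $j$. Let $Z_1,\dots,Z_j$ be the differences and $\Gamma_k=Z_1+\dots+Z_k$. Then
$$0\le\|\Gamma_{k+1}\|^2\le\|\Gamma_k\|^2+2+2\langle\Gamma_k,Z_{k+1}\rangle,$$
and the last term has conditional mean zero. Taking expectations gives $\mathbb E\|\Gamma_k\|^2\le2k$. Squaring before taking expectations gives
$$\mathbb E\|\Gamma_{k+1}\|^4\le\mathbb E\left(\|\Gamma_k\|^2+2\right)^2+8\,\mathbb E\|\Gamma_k\|^2\le\mathbb E\|\Gamma_k\|^4+24k+4 .$$
Hence $\mathbb E\|G_j\|^4\le12j^2$. By Markov's inequality,
$$\sum_j\mathbb P\{\|G_j\|>aj\}\le\int_0^\infty\min\left\{1,\frac{12}{a^4v^2}\right\}dv=\frac{2\sqrt{12}}{a^2}\le\frac7{a^2}.$$
Q.E.D.

*Proof of Theorem 1.* Lemma 2 with $G_j=\sum_{s\le j}(A(s)-\lambda)$ and $a=\epsilon$ gives $\mathbb E[N]\le7/\epsilon^2$.

For each fixed $j$, the terms $\xi_{t-j+1},\dots,\xi_t$ are martingale differences in forward time. Lemma 2 with $G_j$ equal to their sum and $a=\epsilon/2$ gives $\mathbb E[N']\le28/\epsilon^2$.

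Since $\epsilon\le1$ and $B\ge2$, Proposition 3 yields $\mathbb E\|\delta(t+1)\|\le44B/\epsilon^2$. By Propositions 1 and 2,
$$\mathbb E\left[\mathsf R^{*,t}-\mathsf R^{\pi,t}\right]\le BH+\frac{7Br_{\max}}{\epsilon^2}+r_{\max}\left(1+\frac{44\sqrt nB}{\epsilon^2}\right)\le BH+\frac{52\sqrt nBr_{\max}}{\epsilon^2}.$$
The regret at $t=0$ is zero. Q.E.D.

### 4.5. Discussion on Queue Lengths and Known Rates

This subsection is not needed for Theorem 1. We sharpen two estimates in Section 4.3 to obtain three further bounds. Let $q(t)=S-MY$ be the vector of waiting agents.

**Corollary 1.** *Under the hypotheses of Theorem 1, the following hold for all $t\le T$.*

1. *$\mathbb E\|q(t)\|_1\le34\sqrt nB^2/\epsilon$.*
2. *The expected regret at time $t$ is at most $BH+41Br_{\max}/\epsilon^2$.*
3. *If $\widehat U(s)$ is replaced by $U^*$ in every period, the expected regret at time $t$ is at most $BH+34\sqrt nBr_{\max}/\epsilon$.*

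Part 1 improves the $1/\epsilon^2$ queue scaling in Wei et al. (2023, Section 4.5). Part 2 removes the factor $\sqrt n$ from Theorem 1. Part 3 recovers their Corollary 1.

We use Hoeffding's lemma (Hoeffding, 1963): a mean-zero variable $Z$ with values in an interval of length $h$ satisfies $\mathbb E e^{\theta Z}\le e^{\theta^2h^2/8}$ for all real $\theta$.

*Proof.* Let $\eta_s=\|\widehat\lambda(s)-\lambda\|$. By (F1), inequality (4) holds with $\mu=\widehat\lambda(s)$, and its right side is nonpositive. Thus $D_s\le\eta_s\|\delta(s)\|$. Since $\eta_s>\epsilon$ in bad periods, we may replace $2\sqrt B$ by $2\eta_s$ in (7). With $W_t=\max_{0\le j\le t}w_j$, this gives
$$\|\delta(t+1)\|\le B/\epsilon+\sqrt B+2\sum_{s\le t}\eta_s\mathbf 1\{\eta_s>\epsilon\}+W_t. \tag{8}$$
Write $N(a)=\#\{s\le t:\eta_s>a\}$. The sum in (8) equals $\epsilon N(\epsilon)+\int_\epsilon^\infty N(a)\,da$, whose mean is at most $14/\epsilon$ by Lemma 2.

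As $t$ varies, $W_t=(W_{t-1}+\xi_t-\epsilon/2)^+$ with $W_0=0$. Given the history through period $t$, the noise $\xi_t$ lies in an interval of length $\sqrt2$. The function $g(v)=e^v-v$ is minimized at $0$, so $g(v^+)\le g(v)$. Hoeffding's lemma and $e^{-\epsilon^2/4}\le1-\epsilon^2/6$ therefore give
$$\mathbb E\,g(\epsilon W_t)\le e^{-\epsilon^2/4}\,\mathbb E e^{\epsilon W_{t-1}}-\epsilon\,\mathbb EW_{t-1}+\frac{\epsilon^2}2\le\left(1-\frac{\epsilon^2}6\right)\mathbb E\,g(\epsilon W_{t-1})+\frac{\epsilon^2}2 .$$
By induction, $\mathbb E\,g(\epsilon W_t)\le3$. Since $g(v)\ge v$, we get $\mathbb EW_t\le3/\epsilon$. Now (8) gives $\mathbb E\|\delta(t+1)\|\le33B/\epsilon$, so
$$\mathbb E\|z\|_1\le1+\sqrt n\,\mathbb E\|\delta(t+1)\|\le34\sqrt nB/\epsilon .$$

For part 1, $q(t)=M(X-Y)-z$ and (6) imply $\|q(t)\|_1\le B\|z\|_1$. Part 2 follows from Propositions 1 and 2, the bound $\mathbb E[N]\le7/\epsilon^2$, and $\sqrt n\le1/\epsilon$ from (F2). In part 3, the first claim of Lemma 1 holds in every period, so the same argument applies with all bad-period terms removed. Q.E.D.

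## 5. Conclusion

The constant-regret theorem for the primal-dual policy follows from one quadratic inequality, summed in two ways, and one bound on the number of deviations of an average. The refined analysis also locates the remaining $1/\epsilon^2$ term. The inventory costs only order $1/\epsilon$, and the larger term comes from the bad periods in Proposition 1. We do not determine whether that term can be reduced.
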